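# Two Tests and Arbitrary Classroom Shocks: Gaussian Errors Are the Only Obstruction to Local Identification of Linear-in-Means Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two test scores per student can separate peer effects from classroom shocks in the linear-in-means model. Sorting into classrooms is unrestricted. So are the classroom shocks, which may differ across tests. Each student has their own unknown error distribution. We assume that errors have an exponential moment and that, given the classroom, they are independent, with the same distribution on both tests. For any single class size $n\ge4$, the identified set for the peer effect is finite unless almost every class has normal errors with a common variance. In that exceptional case, every smaller peer effect fits the data. Outside it, the effect is point identified under any one of three further conditions: non-normal errors have positive excess kurtosis; $n\ge7$ and classmates' error distributions are independent draws from a class specific pool; or four tests are observed. The main tool is an extension of Maxwell's characterization of the normal law to mixtures. We also give closed-form estimators and confidence sets that are valid in finite samples.

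## 1 Introduction

We study whether differences between a student's scores on two similar tests can distinguish peer effects from shocks that are common to a classroom. Kuersteiner, Prucha and Zeng (2024), henceforth KPZ, observed that such differences remove ability and everything else that is constant across tests. This makes random assignment unnecessary. KPZ attribute the remaining correlation between classmates to peer effects, which requires unobserved classroom effects to be the same on both tests.

A leading example where this fails is a teacher who is better at teaching word study than reading. That teacher moves the score differences of all students together, just as a peer effect does. This is the correlated effects problem of Manski (1993), and small shocks matter. In a class of twenty, a classroom shock with 2 to 5 percent of the student level variance produces estimates of the size KPZ report, even if there are no peer effects.

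We allow a separate shock for each classroom and test, with no restriction on its distribution or on its relation to the students. We also let every student have their own error distribution, and we let students sort on these distributions. In exchange, we strengthen the conditional mean restriction of KPZ. Given the classroom, errors must be independent across students and tests, and each student's two errors must have the same distribution. We also require an exponential moment.

Our main result, Theorem 4.2, is a necessary and sufficient condition for local identification in classes of at least four students. If the errors in almost every class are normal with a common variance, the identified set contains an interval, however many tests are observed. In every other case two tests reduce it to a finite set. Each of three further conditions reduces it to a point. No variation in class size, covariate, outside instrument or genericity assumption is used.

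The difficulty is that each class is seen only twice. We observe a mixture over classes, and a mixture of non-normal distributions can be exactly normal. Theorem 4.1 shows that this cannot happen for differences of independent, identically distributed draws. The same theorem yields a second identification result. When classroom effects are test invariant, as in KPZ, two tests determine an entire unknown interaction matrix, common to all groups, up to finitely many alternatives. The only exception is a pair of positions whose errors are normal with proportional variances.

Earlier work separates peer effects from group effects through variation in group size (Lee, 2007; Kuersteiner, Prucha and Zeng, 2023), variance contrasts under random assignment (Graham, 2008), or intransitive networks (Bramoullé, Djebbari and Fortin, 2009). Zeng (2026) needs no variation in group size, but the quadratic moments in that paper exclude shocks at the level of the peer group. The closest contribution is Pereda-Fernández (2017), who uses higher moments of test scores. That paper relies on conditional randomization of both students and teachers to obtain independent components.

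Our instruments are built from classmates' idiosyncratic errors. They are related to the higher moment instruments of Lewbel (1997), to identification through heteroskedasticity (Rigobon, 2003), and to granular instruments (Gabaix and Koijen, 2024). Eliminating unrestricted heterogeneity by moment conditions is in the spirit of Bonhomme (2012).

For independent sources, normality is the classical obstruction to identification (Comon, 1994). Sorting destroys that independence. Mesters and Zwiernik (2024) and Ribot, Seigal and Zwiernik (2025) obtain generic identification for dependent sources in square systems, without an additional common shock. The latter show that non-normality is not sufficient in their model. We show that a second draw restores normality as the exact obstruction to local identification.

We proceed as follows. Section 2 sets out the model and derives a symmetry restriction. Section 3 introduces estimators and confidence sets. Section 4 contains the identification results, and Section 5 concludes. Proofs are in the appendix.

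## 2 Model

### 2.1 Latent Performance and Sorting

Consider a class of $n\ge4$ students, drawn from a population of classes. We observe the score vectors $y_t\in\mathbb R^n$ on tests $t=1,\dots,T$, where $T=2$ unless stated otherwise. If class size varies, our results apply to each size separately.

Latent performance is $y_t^*=\kappa+u_t$, where $\kappa$ is ability and $u_t$ is a vector of test specific errors. The sigma field $\mathcal Z$ contains everything about the class other than the realized errors. It includes the teacher, the classroom shocks, and the abilities and error distributions of the students. We do not restrict the dependence among these objects, so any assignment mechanism that operates before the errors are drawn is allowed.

Except in Section 4.3, students are numbered at random within the class. Discarding the original labels can only enlarge the identified set, and our non-identification result holds for any labeling.

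### 2.2 Peer Effects and Classroom Shocks

Let $\mathbf 1$ be a vector of ones and let $M=(\mathbf 1\mathbf 1'-I)/(n-1)$.

**Assumption 1.** *For some $\rho\in(-1,1)$,*
$$y_t=\alpha_t\mathbf 1+\varphi+(I+\rho M)(\kappa+u_t),\qquad t=1,\dots,T, \tag{1}$$
*where the scalars $\alpha_t$ and the vectors $\varphi$ and $\kappa$ are $\mathcal Z$-measurable.*

The vector $\varphi$ is test invariant measurement error. The production function of KPZ is the case $\alpha_1=\alpha_2$. We denote the true parameter by $\rho_0$, and we write
$$a(\rho)=1-\frac{\rho}{n-1},\qquad m(\rho)=\frac{1+\rho}{a(\rho)},\qquad \lambda(\rho)=\frac{\rho}{1+\rho}.$$
Their values at $\rho_0$ are $a_0$, $m_0$ and $\lambda_0$. Both $m$ and $\lambda$ are strictly increasing. With $J=\mathbf 1\mathbf 1'/n$ we have $I+\rho M=a(\rho)\,[I-J+m(\rho)J]$.

Set $d=y_1-y_2$, $v=u_1-u_2$ and $\alpha=\alpha_1-\alpha_2$. Then
$$d=\alpha\mathbf 1+(I+\rho M)v. \tag{2}$$

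To see why $\alpha$ matters, suppose that $\rho_0=0$ and that $E\alpha^2=\omega\,Ev_1^2$, with $\alpha,v_1,\dots,v_n$ orthogonal. The quadratic moment condition of KPZ,
$$E\big[d'(I+\rho M)^{-1}M(I+\rho M)^{-1}d\big]=0,$$
is then solved by $m(\rho)^2=1+n\omega$. For $n=20$, the values $\omega=0.024$ and $\omega=0.052$ give $\rho\approx0.2$ and $\rho\approx0.4$. This is the range KPZ find in Project STAR. The calculation does not show that their estimates are wrong, but it shows that this moment condition cannot decide the matter.

### 2.3 Parallel Tests

**Assumption 2.** *Conditional on $\mathcal Z$, the errors $u_{it}$ are independent across $i$ and $t$. The conditional distribution $F_i$ of $u_{it}$ has mean zero and does not depend on $t$.*

**Assumption 3.** *$E\exp(\eta|u_{it}|)<\infty$ for some $\eta>0$.*

The distributions $F_1,\dots,F_n$ are random. They may be discrete or skewed, and they may depend on each other, on $\kappa$ and on the $\alpha_t$. No moments of $\alpha_t$, $\varphi$ or $\kappa$ are assumed.

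**Definition 2.1.** The *identified set* $\mathcal R$ consists of those $\rho\in(-1,1)$ for which some structure satisfying Assumptions 1–3 generates the observed distribution of $(y_1,\dots,y_T)$.

**Definition 2.2.** The *Gaussian case* holds if $F_1=\dots=F_n=N(0,\sigma^2)$ almost surely for some $\mathcal Z$-measurable $\sigma\ge0$.

In the Gaussian case the variance may still differ between classes.

Let $q=\mathbf 1'd/(n-1)$. Equation (2) can be rewritten as
$$d_i=\lambda(\rho)\,q+\frac{\alpha}{m(\rho)}+a(\rho)\,v_i. \tag{3}$$
Split the class into its first three students and the rest. Let $w\in\mathbb R^3$ be the vector of deviations of $d_1,d_2,d_3$ from their mean. For the others, define the residuals $\epsilon_i(\rho)=d_i-\lambda(\rho)q$ and set $\epsilon(\rho)=(\epsilon_4(\rho),\dots,\epsilon_n(\rho))'$.

**Theorem 2.1.** *If $\rho\in\mathcal R$, then*
$$(w,\epsilon(\rho))\overset{d}{=}(-w,\epsilon(\rho)). \tag{4}$$
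*If $T\ge4$, then (4) holds jointly with $\tilde d=y_3-y_4$.*

Restriction (4) involves only observable variables. We write $\mathcal R^*$ for the set of $\rho\in(-1,1)$ that satisfy it, so that $\rho_0\in\mathcal R\subseteq\mathcal R^*$.

## 3 Estimation

### 3.1 Instruments

By Theorem 2.1, odd functions of $w$ are valid instruments for $q$ in equation (3) for student 4. They may also depend on differences among the remaining students and on $\tilde d$. We use three such instruments. Define the kernel
$$K(w,w^\dagger)=e^{-\|w-w^\dagger\|^2/2}-e^{-\|w+w^\dagger\|^2/2}.$$
Let $w^\dagger$ be the analogue of $w$ for students 4, 5 and 6, and let $\tilde w$ be its analogue for $\tilde d$. The instruments are
$$\begin{aligned}
z_a&=w_1^3+w_2^3+w_3^3,\\
z_b&=\big(\tfrac13(d_4+d_5+d_6)-d_7\big)\,K(w,w^\dagger)&&(n\ge7),\\
z_c&=\big(\tfrac13(\tilde d_1+\tilde d_2+\tilde d_3)-\tilde d_4\big)\,K(w,\tilde w)&&(T\ge4).
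\end{aligned}$$
The last two pair $w$ with a second draw, taken from other students or from other tests. Under the conditions of Section 4, their first stage is an integral of a square. Different kinds of non-normality in different classes therefore cannot cancel.

Suppose we observe classes $c=1,\dots,C$. Let $\langle\cdot\rangle_c$ denote the average over all numberings of the students in class $c$. For an instrument $z$, define
$$\hat\lambda=\frac{\sum_c\langle z\,d_4\rangle_c}{\sum_c\langle z\,q\rangle_c},\qquad \hat\rho=\frac{\hat\lambda}{1-\hat\lambda}. \tag{5}$$

### 3.2 Confidence Sets

The instruments are weak near the Gaussian case, so it is useful to test (4) directly. We combine a kernel statistic, as in Gretton et al. (2012), with a sign-change randomization test. For $\varsigma\in\{-1,1\}^C$ let
$$Q(\rho,\varsigma)=\frac1{C^2}\sum_{c,c'}\varsigma_c\varsigma_{c'}\,K(w_c,w_{c'})\,e^{-\|\epsilon_c(\rho)-\epsilon_{c'}(\rho)\|^2/2},$$
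where $w_c$ and $\epsilon_c(\rho)$ are the vectors $w$ and $\epsilon(\rho)$ of class $c$. Let $p(\rho)$ be the fraction of sign vectors with $Q(\rho,\varsigma)\ge Q(\rho,\mathbf 1)$. For $\gamma\in(0,1)$, the confidence set is $CS=\{\rho:p(\rho)>\gamma\}$.

## 4 Identification

### 4.1 A Characterization of the Normal Law

Maxwell's theorem says that two independent random variables with a rotation invariant joint distribution are normal. Conditional independence is not enough for this conclusion. If $X_1$ and $X_2$ are independent standard normal and $\mathcal Z=\sigma(|X_1|,|X_2|)$, then they are conditionally independent with two-point distributions.

The difference of two independent draws from $F_i$ has an additional property. Its characteristic function is a squared modulus, and hence nonnegative. This is enough to restore the conclusion.

**Theorem 4.1.** *Let $X_1$ and $X_2$ be conditionally independent given a sigma field $\mathcal Z$. Suppose that their conditional characteristic functions are almost surely real and nonnegative, and that the unconditional distribution of $(X_1,X_2)$ is rotation invariant. Then there is a $\mathcal Z$-measurable $\sigma\ge0$ such that, almost surely, both conditional distributions are $N(0,\sigma^2)$.*

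No moments or densities are assumed. The theorem is a form of the uncertainty principle. Jaming, Matolcsi and Révész (2009, Proposition 4.1) use Hardy's theorem to show that a single Gaussian is extremal among nonnegative positive definite functions. That covers the case where $(X_1,X_2)$ is itself normal. Here the radial distribution is arbitrary, which is needed because variances differ across classes. Our use of Mellin transforms follows Hedenmalm's (2012) approach to Beurling's uncertainty principle.

### 4.2 The Peer Effects Parameter

**Theorem 4.2.** *Let Assumptions 1–3 hold, with $n\ge4$.*

*(i) In the Gaussian case, $(-1,\rho_0]\subseteq\mathcal R$ for every $T$.*

*(ii) Outside the Gaussian case, $\mathcal R^*$ is finite. Hence $\mathcal R$ is finite with two tests.*

*(iii) Outside the Gaussian case, $\mathcal R=\{\rho_0\}$ under any one of the following conditions.*

- *(a) Almost surely, each $F_i$ is normal or has a positive fourth cumulant.*
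- *(b) $n\ge7$, and $F_1,\dots,F_n$ are i.i.d. conditional on some sigma field $\mathcal P\subseteq\mathcal Z$.*
- *(c) $T\ge4$.*

*Under (a) or (b), $\mathcal R^*=\{\rho_0\}$ as well.*

Thus two tests identify $\rho_0$ locally if and only if the Gaussian case fails. It suffices that a positive fraction of classes contain one student with non-normal errors, or two students with different variances. In the Gaussian case, a positive peer effect cannot be distinguished from no peer effect.

Condition (b) holds when classmates share a class specific error distribution. It also holds when each class is filled by independent draws from its own population of applicants, which may depend on the teacher. It does not restrict sorting on ability. Conditions (a) and (b) are imposed only on the true structure, and not on its competitors in Definition 2.1.

The proof of part (ii) has three steps. If (4) holds for infinitely many $\rho$, analytic continuation shows that the distribution of $d$ is unchanged when any three students are reflected about their mean. These reflections generate a dense group of rotations of the contrasts among four students. Theorem 4.1 then forces normality in almost every class.

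**Corollary 4.1.** *Let Assumptions 1–3 hold, with $n\ge4$, and let the $C$ classes be i.i.d.*

*(i) $P(\rho_0\in CS)\ge1-\gamma$ for every $C$. For each $\rho\notin\mathcal R^*$, $P(\rho\in CS)\to0$ as $C\to\infty$.*

*(ii) Suppose that the Gaussian case fails, that $E\alpha^4<\infty$, and that (a), (b) or (c) holds. Let $z$ be the corresponding instrument $z_a$, $z_b$ or $z_c$. Then $E[zq]>0$ and*
$$\sqrt C(\hat\rho-\rho_0)\to_d N\left(0,\ (1+\rho_0)^4\,\frac{E\big[\langle z\,\epsilon_4(\rho_0)\rangle_c^2\big]}{(E[zq])^2}\right).$$

### 4.3 Unknown Interaction Matrices

Now suppose that the labels are positions, such as seats in a classroom or roles in a team. The pattern of influence among positions is unknown but common to all groups. In this subsection group effects are test invariant, as in KPZ.

**Theorem 4.3.** *Let $n\ge2$ and $y_t=\mu+Bu_t$ for $t=1,2$. Here $\mu$ is $\mathcal Z$-measurable, and $B$ is a nonrandom, nonsingular matrix with unit diagonal. Let Assumption 2 hold, with $0<Eu_{it}^2<\infty$. The identified set for $B$ in this model is infinite if and only if there are positions $i\ne j$, a constant $k>0$ and a $\mathcal Z$-measurable $\sigma\ge0$ such that $F_i=N(0,\sigma^2)$ and $F_j=N(0,k\sigma^2)$ almost surely.*

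Proportional Gaussian variances are a familiar obstruction in the separation of nonstationary sources from long records (Pham and Cardoso, 2001). De Paula, Rasul and Souza (2025) identify unknown networks from panel data with exogenous covariates. Theorem 4.3 uses two outcomes per person and no covariates, and it leaves sorting unrestricted.

## 5 Conclusions

With conditionally independent, parallel test errors that have an exponential moment, score differences contain information about peer effects that no classroom shock can imitate. In classes of four or more, local identification fails only when errors are normal and homoskedastic within almost every class.

The results have three limitations. First, with two tests and neither condition (a) nor (b), we prove that the identified set is finite, but we do not know whether it is always a single point. Second, like KPZ, we exclude test specific measurement error that is not transmitted to peers. Third, identification is weak near the Gaussian case. The confidence sets remain valid there, but we have not examined how informative they are in the Project STAR data.

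# Appendix

## A Proofs

We use four classical results.

- **Cramér (1936).** If a sum of independent random variables is normal, possibly degenerate, then so is each summand.
- **Niven (1956).** If $\vartheta/\pi$ and $\cos\vartheta$ are both rational, then $\cos\vartheta\in\{0,\pm\frac12,\pm1\}$.
- **Phragmén–Lindelöf.** Let $f$ be analytic on a closed sector. If the opening is less than $\pi$, and $f$ has order at most one and is bounded on the boundary, then $f$ is bounded. If the sector is a half-plane and $f$ is bounded, then $|f|$ is at most its supremum on the boundary.
- **Hadamard.** An entire function of order at most one without zeros is the exponential of an affine function.

### Proof of Theorem 2.1

Take a structure with parameter $\rho$ that generates the observed distribution. By Assumption 2, the $v_i$ are conditionally independent and symmetric. Changing the signs of $v_1,v_2,v_3$ therefore preserves the conditional distribution of $v$. By (3), this change replaces $w$ by $-w$ and leaves $\epsilon(\rho)$ unchanged. It does not affect $\tilde d$, which is conditionally independent of $v$. ∎

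### Proof of Theorem 4.1

Let $G_j$ be the conditional characteristic function of $X_j$. Since $G_j$ is real, the conditional distribution is symmetric. Define
$$\mu_j(s)=E\big[|X_j|^s\mid\mathcal Z\big],\qquad \ell_j(s)=\int_0^\infty G_j(t)\,t^{s-1}dt.$$
For a standard normal variable $N$, the corresponding functions are
$$c(s)=2^{s/2}\pi^{-1/2}\,\Gamma\!\left(\tfrac{1+s}{2}\right),\qquad b(s)=2^{s/2-1}\,\Gamma\!\left(\tfrac s2\right).$$
The duplication formula gives $b(s)c(s)=\Gamma(s)$.

*Step 1: a bound that does not depend on the radial distribution.* With the convention $0\cdot\infty=0$, we show that for every $x>0$,
$$E[\mu_1(x)\ell_2(x)]\le\Gamma(x),\qquad E[\mu_2(x)\ell_1(x)]\le\Gamma(x). \tag{6}$$
Put $\nu=x/2$. For $\varepsilon>0$, define the bounded function
$$k_\varepsilon(y)=\int_0^\infty\cos(ty)\,t^{x-1}e^{-\varepsilon^2t^2/2}dt=\sum_{k\ge0}\frac{(-1)^ky^{2k}}{(2k)!}\,\frac{2^{\nu+k-1}\Gamma(\nu+k)}{\varepsilon^{x+2k}}.$$
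The series converges uniformly on bounded sets.

Let $(U_1,U_2)$ be uniform on the circle of radius $R$. Writing a standard normal pair in polar coordinates gives
$$E\big[|U_1|^xU_2^{2k}\big]=\frac{c(x)\,(2k)!\,R^{x+2k}}{2^{\nu+2k}\,k!\,\Gamma(\nu+k+1)}.$$
Hence, with $h=R^2/(2\varepsilon^2)$,
$$E\big[|U_1|^xk_\varepsilon(U_2)\big]=c(x)2^{\nu-1}\sum_{k\ge0}\frac{(-1)^kh^{\nu+k}}{k!\,(\nu+k)}=c(x)2^{\nu-1}\int_0^h t^{\nu-1}e^{-t}dt.$$
This lies in $[0,\Gamma(x)]$ for every $R$. Conditioning on the radius of $(X_1,X_2)$, we obtain for every $\delta>0$
$$E\big[|X_1|^xe^{-\delta X_1^2}\,k_\varepsilon(X_2)e^{-\delta X_2^2}\big]\le\Gamma(x).$$

By conditional independence, the left side is the expectation of
$$E\big[|X_1|^xe^{-\delta X_1^2}\mid\mathcal Z\big]\;E\big[k_\varepsilon(X_2)e^{-\delta X_2^2}\mid\mathcal Z\big].$$
The second factor is nonnegative, because $E[\cos(tX_2)e^{-\delta X_2^2}\mid\mathcal Z]$ is the average of $G_2(t+\sqrt{2\delta}\,N)$ over $N$. As $\delta\downarrow0$, the first factor increases to $\mu_1(x)$ and the second converges to $\int_0^\infty G_2(t)t^{x-1}e^{-\varepsilon^2t^2/2}dt>0$. Apply Fatou's lemma as $\delta\downarrow0$, and then monotone convergence as $\varepsilon\downarrow0$. This proves the first bound in (6). The second follows in the same way.

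*Step 2: analytic continuation.* By (6) and Tonelli's theorem, almost surely
$$\int_0^\infty\frac{\mu_1(x)\ell_2(x)+\mu_2(x)\ell_1(x)}{\Gamma(x)\,(1+x^2)}\,dx<\infty. \tag{7}$$
Fix a realization of the conditional distributions for which (7) holds. All constants below may depend on it.

If $X_1$ is not degenerate, then $\mu_1>0$. So $\ell_2$ is finite almost everywhere, and $X_2$ is not degenerate either. The converse holds by symmetry. If both are degenerate, the conclusion holds with $\sigma=0$.

Suppose that neither is degenerate. The four functions $\mu_j$ and $\ell_j$ are then positive and finite almost everywhere on $(0,\infty)$. They are log-convex by Hölder's inequality, and hence finite everywhere there. For $0<x<1$, Tonelli's theorem gives
$$b(x)\mu_j(-x)=\int_0^\infty E\big[e^{-t^2X_j^2/2}\mid\mathcal Z\big]t^{x-1}dt=\int_0^\infty E_N\big[G_j(t|N|)\big]t^{x-1}dt=c(-x)\ell_j(x).$$
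It follows that $\mu_j(s)/c(s)$ is analytic for $\operatorname{Re}s>-1$ and agrees on $(-1,0)$ with $\ell_j(-s)/b(-s)$, which is analytic for $\operatorname{Re}s<0$. Together they define an entire function $\xi_j$. It is positive on the real line, and $\xi_j(0)=1$.

Set $\zeta(s)=\xi_1(s)\xi_2(-s)$. For $\operatorname{Re}s>0$,
$$\Gamma(s)\zeta(s)=\mu_1(s)\ell_2(s),\qquad \Gamma(s)\zeta(-s)=\mu_2(s)\ell_1(s). \tag{8}$$
By (7),
$$\int_{\mathbb R}\frac{\zeta(x)}{1+x^2}\,dx<\infty. \tag{9}$$

*Step 3: growth.* Let $x\ge2$ and $0\le h\le1$. By (8), $\Gamma\zeta$ is log-convex on $(0,\infty)$. Also,
$$\Gamma(x-h)\Gamma(x+h)\le\Gamma(x-1)\Gamma(x+1)\le2\Gamma(x)^2.$$
Therefore $\zeta(x)^2\le2\zeta(x-h)\zeta(x+h)$, and so $\zeta(x)\le\zeta(x-h)+\zeta(x+h)$. Integrating over $h$ gives $\zeta(x)\le\int_{x-1}^{x+1}\zeta$. The same argument applies for $x\le-2$. By (9), there is a constant $L$ such that
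$$\zeta(x)\le L(1+x^2)\qquad\text{for all real }x. \tag{10}$$

Each of $\mu_j$ and $\ell_j$ is the Mellin transform of a positive measure, so its modulus at $x+iy$ is at most its value at $x$. For $|x|\ge1$, (8) and the product formula for $\Gamma$ give
$$|\zeta(x+iy)|\le\frac{\zeta(x)\,\Gamma(|x|)}{|\Gamma(|x|+iy)|}=\zeta(x)\prod_{k\ge0}\left(1+\frac{y^2}{(|x|+k)^2}\right)^{1/2}\le L(1+x^2)\,e^{y^2/|x|}. \tag{11}$$
The last step uses $\sum_{k\ge0}(|x|+k)^{-2}\le2/|x|$.

Each of the four Mellin transforms is at least $c_1^x$ for $x\ge2$ and some $c_1>0$. By (8) and (10), each is therefore at most $\exp(O(x\log x))$. The functions $1/b$ and $1/c$ are entire of order one. Use the first formula for $\xi_j$ when $\operatorname{Re}s\ge-1/2$, and the second otherwise. This shows that $\xi_1$, $\xi_2$ and $\zeta$ have order at most one.

*Step 4: $\zeta$ is constant.* Fix $\eta>0$, and consider
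$$f(s)=\frac{\zeta(s)e^{i\eta s}}{(s+i)^2}$$
on the closed upper half-plane. In the region $0\le y\le\eta|x|$ we have $y^2/|x|\le\eta y$, so $f$ is bounded there by (11) and continuity. The remaining sector has opening less than $\pi$. By Phragmén–Lindelöf, $f$ is bounded on the whole half-plane. Then (10) gives $|f|\le L$.

The constant $L$ does not depend on $\eta$. Letting $\eta\downarrow0$ yields $|\zeta(s)|\le L|s+i|^2$ for $\operatorname{Im}s\ge0$. Since $\zeta(\bar s)=\overline{\zeta(s)}$, a quadratic bound holds in the lower half-plane too. So $\zeta$ is a polynomial. It is nonnegative on the real line, and (9) forces it to be constant. Thus $\zeta\equiv\zeta(0)=1$.

*Step 5: conclusion.* Since $\xi_1(s)\xi_2(-s)=1$, the function $\xi_1$ has no zeros. By Hadamard's theorem, $\xi_1(s)=\sigma^s$ for some $\sigma>0$, and hence also $\xi_2(s)=\sigma^s$. Both conditional distributions are symmetric and have the even moments of $N(0,\sigma^2)$. The normal distribution is determined by its moments. Finally, $\sigma^2=\mu_1(2)$ is $\mathcal Z$-measurable. ∎

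### Proof of Theorem 4.2(i)

Fix $\rho\in(-1,\rho_0)$, and write $a=a(\rho)$ and $m=m(\rho)<m_0$. Given $\mathcal Z$, draw independently for $t=1,\dots,T$
$$u_t^\circ\sim N\big(0,(a_0\sigma/a)^2I\big),\qquad \beta_t\sim N\big(0,\ a_0^2\sigma^2(m_0^2-m^2)/n\big).$$
The vector $\beta_t\mathbf 1+(I+\rho M)u_t^\circ$ is conditionally normal, with mean zero and covariance matrix $a_0^2\sigma^2(I-J+m_0^2J)$. The same is true of $(I+\rho_0M)u_t$.

Add the $\beta_t$ to $\mathcal Z$. Replace $\alpha_t$ by $\alpha_t+\beta_t$, $\kappa$ by $(I+\rho M)^{-1}(I+\rho_0M)\kappa$, and $u_t$ by $u_t^\circ$. The new structure satisfies Assumptions 1–3 with parameter $\rho$, and it generates the same distribution of scores. ∎

### Proof of Theorem 4.2(ii)

Suppose that $\mathcal R^*$ is infinite. We show that the Gaussian case holds.

For a triple $A$ of students, let $R_A$ be the orthogonal map of $\mathbb R^n$ that equals $-I$ on the zero-sum vectors supported on $A$, and equals $I$ on their orthogonal complement. Let $\chi(t)=Ee^{it'd}$ for $t\in\mathbb R^n$.

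*Step 1: invariance under each $R_A$.* Let $A=\{1,2,3\}$ and $\rho\in\mathcal R^*$. Take a zero-sum vector $\tau$ supported on $A$, and a vector $r$ supported off $A$. Restriction (4) says that $\chi(t)=\chi(R_At)$ for
$$t=\tau+r-\frac{\lambda(\rho)\,\mathbf 1'r}{n-1}\,\mathbf 1.$$
For such $t$ we have $\mathbf 1't=\mathbf 1'r/m(\rho)$. The mean $\bar t_A$ of its first three coordinates satisfies
$$\bar t_A=-\theta(\rho)\,\mathbf 1't,\qquad \theta(\rho)=\frac{\rho}{n-1-\rho}. \tag{12}$$
The linear map $(\tau,r)\mapsto t$ is injective, and its domain has dimension $n-1$. Hence $\chi(t)=\chi(R_At)$ on the whole hyperplane (12).

Now fix any $t$ with $s=\mathbf 1't\ne0$. Choose $h\in\mathbb R^n$ with $\mathbf 1'h=0$ and $\bar h_A=1$, which is possible because $n\ge4$. For real $x$,
$$\chi(t+xh)=E\big[e^{is\alpha}\,e^{i(t+xh)'(I+\rho_0M)v}\big].$$
This is real analytic in $x$ by Assumption 3. So is $\chi(R_A(t+xh))$, because $R_A$ preserves the sum of the coordinates.

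The two functions agree at $x=-\theta(\rho)s-\bar t_A$ for every $\rho\in\mathcal R^*$. The map $\theta$ is injective and bounded on $(-1,1)$, so these points have a finite accumulation point. The two functions therefore agree everywhere, and in particular $\chi(t)=\chi(R_At)$. Continuity extends this to $\mathbf 1't=0$.

Thus $R_Ad$ has the same distribution as $d$. Since students are numbered at random, this holds for every triple $A$.

*Step 2: invariance under rotations.* Let $\mathcal H$ be the three-dimensional space of zero-sum vectors supported on the first four students. For $A\subset\{1,2,3,4\}$, the map $R_A$ is the identity on $\mathcal H^\perp$. On $\mathcal H$, the maps $R_{\{1,2,3\}}$ and $R_{\{1,2,4\}}$ are half-turns about $(1,1,1,-3)$ and $(1,1,-3,1)$.

The cosine of the angle between these axes is $-1/3$. The product of the two half-turns is a rotation through twice that angle about the common normal $(1,-1,0,0)$. Its angle has cosine $-7/9$, so by Niven's theorem it is an irrational multiple of $\pi$.

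The orthogonal maps that preserve the distribution of $d$ form a closed group. This group therefore contains all rotations of $\mathcal H$ about $(1,-1,0,0)$. In the same way, it contains all rotations about $(0,0,1,-1)$. Rotations about two orthogonal axes generate all rotations of $\mathcal H$. Hence $(d_1-d_2,\ d_3-d_4)$ is rotation invariant.

*Step 3: normality.* This pair equals $a_0(v_1-v_2,\ v_3-v_4)$. Its components are conditionally independent. Their conditional characteristic functions are nonnegative, because that of each $v_i$ is a squared modulus. By Theorem 4.1, they are conditionally normal with equal variances.

By Cramér's theorem, $F_1,\dots,F_4$ are almost surely normal, and their variances satisfy $\sigma_1^2+\sigma_2^2=\sigma_3^2+\sigma_4^2$. Random numbering gives the same conclusion for every ordered quadruple. In particular, $\sigma_1^2+\sigma_3^2=\sigma_2^2+\sigma_4^2$. Subtracting gives $\sigma_2^2=\sigma_3^2$. Hence all $F_i$ are normal with the same variance, which is the Gaussian case. ∎

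### Proof of Theorem 4.2(iii)

Let $S=v_1+v_2+v_3$. Let $z$ be $z_a$, $z_b$ or $z_c$, according to the condition that holds. Each instrument depends only on differences between classmates. It is therefore free of the $\alpha_t$ and has moments of all orders. It is odd in $(v_1,v_2,v_3)$, so
$$E[z\mid\mathcal Z,v_4,\dots,v_n]=0. \tag{13}$$

*Step 1: a second solution implies $E[zS]=0$.* Suppose that $\rho\ne\rho_0$ satisfies (4), jointly with $\tilde d$ in case (c). By (3),
$$\epsilon_4(\rho)=Y+\delta S,\qquad \delta=\frac{(\lambda_0-\lambda(\rho))(1+\rho_0)}{n-1}\ne0,$$
where $Y$ is a function of $\alpha$ and $v_4,\dots,v_n$.

The instrument is a function of $w$, $\epsilon(\rho)$ and, in case (c), $\tilde d$. It is odd in $w$. Hence $E[ze^{ir\epsilon_4(\rho)}]=0$ for all real $r$. By (13), $E[ze^{irY}]=0$ as well. Subtracting,
$$E\left[z\,e^{irY}\,\frac{e^{ir\delta S}-1}{r}\right]=0\qquad(r\ne0).$$
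The integrand is bounded in modulus by $|\delta zS|$. Letting $r\to0$ gives $E[zS]=0$.

It remains to show that $E[zS]\ge0$, with equality only in the Gaussian case.

*Step 2: condition (a).* Let $s_i$ and $k_i$ be the conditional variance and fourth cumulant of $v_i$. Let bars denote averages over $i\le3$. Conditional on $\mathcal Z$,
$$\operatorname{Cov}(S,v_i-\bar v)=s_i-\bar s,\qquad \operatorname{Var}(v_i-\bar v)=\tfrac13(s_i+\bar s).$$
Expand each $E[S(v_i-\bar v)^3\mid\mathcal Z]$ in cumulants and use $(2/3)^3+2(-1/3)^3=2/9$. This gives
$$E[z_aS\mid\mathcal Z]=a_0^3\left[\frac29\sum_{i\le3}k_i+\sum_{i\le3}(s_i-\bar s)^2\right].$$
Each $k_i$ is twice the fourth cumulant of $F_i$. Under (a), the expression is nonnegative, and it vanishes only if $F_1,F_2,F_3$ are normal with the same variance. By random numbering, $E[z_aS]=0$ implies the Gaussian case.

*Step 3: conditions (b) and (c).* Let $\Pi$ be the standard normal distribution on the plane of zero-sum vectors in $\mathbb R^3$. For arguments in that plane,
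$$K(w,w^\dagger)=2\int\sin(\tau'w)\sin(\tau'w^\dagger)\,\Pi(d\tau). \tag{14}$$
Put $\mathcal C=\mathcal P$ in case (b) and $\mathcal C=\mathcal Z$ in case (c). In case (b), $v_1,\dots,v_7$ are i.i.d. and symmetric given $\mathcal C$. In case (c), $v$ and $u_3-u_4$ are i.i.d. given $\mathcal C$, with independent symmetric components. In both cases (14) yields
$$E[zS]=\frac{2a_0}{3}\,E\int\psi(\tau)^2\,\Pi(d\tau),\qquad \psi(\tau)=E[S\sin(\tau'w)\mid\mathcal C].$$
So $E[zS]\ge0$. If equality holds, the continuous function $\psi$ vanishes identically almost surely.

We now use the argument of Kagan, Linnik and Rao (1965). Let $G_j$ be the characteristic function of $v_j$ given $\mathcal C$. Then
$$\psi(\tau)=-\sum_{j\le3}\frac{\partial}{\partial t_j}\big[G_1(t_1)G_2(t_2)G_3(t_3)\big]\Big|_{t=a_0\tau}.$$
Near zero, the functions $g_j=G_j'/G_j$ are continuous and odd. Since $\psi\equiv0$, they satisfy
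$$g_1(t_1)+g_2(t_2)=g_3(t_1+t_2).$$
Setting either argument to zero shows that the three functions coincide. They are then additive, and hence linear, near zero. So $G_1,G_2,G_3$ agree near zero with the same normal characteristic function. The corresponding distributions have its moments, and therefore equal that normal distribution.

In case (c), Cramér's theorem and random numbering give the Gaussian case.

In case (b), we have shown that $v_1$ and $v_2$ are i.i.d. normal given $\mathcal P$. Hence $(v_1,v_2)$ is rotation invariant. Apply Theorem 4.1 with the finer sigma field $\mathcal Z$. It shows that $v_1$ and $v_2$ are normal with equal variances given $\mathcal Z$. Cramér's theorem and random numbering again give the Gaussian case. ∎

### Proof of Corollary 4.1

(i) By Theorem 2.1 and independence across classes, the distribution of $(w_c,\epsilon_c(\rho_0))_{c\le C}$ is invariant under the sign changes $w_c\mapsto\varsigma_cw_c$. Since $K$ is odd in each argument, $Q(\rho_0,\varsigma)$ is the statistic $Q(\rho_0,\mathbf 1)$ computed from the transformed data. For any data set, at most a fraction $\gamma$ of its $2^C$ transforms have $p(\rho_0)\le\gamma$. Taking expectations gives $P(p(\rho_0)\le\gamma)\le\gamma$.

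Next, let $\Pi_1$ be the standard normal distribution on $\mathbb R^{n-3}$. By (14),
$$Q(\rho,\varsigma)=2\iint\Big|\frac1C\sum_c\varsigma_c\sin(\tau'w_c)\,e^{ir'\epsilon_c(\rho)}\Big|^2\,\Pi(d\tau)\,\Pi_1(dr)\ge0.$$
By the law of large numbers and bounded convergence, $Q(\rho,\mathbf 1)$ converges in probability to
$$2\iint\big|E[\sin(\tau'w)e^{ir'\epsilon(\rho)}]\big|^2\,\Pi(d\tau)\,\Pi_1(dr).$$
This limit is positive when (4) fails. The average of $Q(\rho,\varsigma)$ over $\varsigma$ is $C^{-2}\sum_cK(w_c,w_c)\le1/C$. Markov's inequality gives $p(\rho)\le1/(C\,Q(\rho,\mathbf 1))$, which tends to zero in probability for $\rho\notin\mathcal R^*$.

(ii) Assumption 3 and $E\alpha^4<\infty$ imply that $zq$ and $z\epsilon_4(\rho_0)$ have finite second moments. By (3) and (13),
$$E[z\epsilon_4(\rho_0)]=0,\qquad E[zq]=\frac{1+\rho_0}{n-1}\,E[zS].$$
The second expression is positive by Steps 2 and 3 of the preceding proof. Averaging over numberings does not change either expectation. Since
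$$\hat\lambda-\lambda_0=\frac{\sum_c\langle z\epsilon_4(\rho_0)\rangle_c}{\sum_c\langle zq\rangle_c},$$
the result follows from the central limit theorem and the delta method, with $d\rho/d\lambda=(1+\rho)^2$. ∎

### Proof of Theorem 4.3

Write $B_0$ for the true matrix and $b_1,\dots,b_n$ for its columns.

Suppose first that positions $i$ and $j$ satisfy the stated condition. Rotating $(u_{it},u_{jt}/\sqrt k)$ through an angle $\vartheta$ preserves the conditional distribution of the errors. The same distribution of scores therefore arises when columns $i$ and $j$ of $B_0$ are replaced by
$$b_i\cos\vartheta+\sqrt k\,b_j\sin\vartheta\qquad\text{and}\qquad b_j\cos\vartheta-k^{-1/2}b_i\sin\vartheta.$$
For small $\vartheta$, the diagonal entries remain nonzero. Rescale the two columns to restore a unit diagonal, and absorb the scale factors into the errors. Distinct small angles give distinct matrices, so the identified set is infinite.

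Conversely, suppose that the identified set is infinite. The components of $v$ are uncorrelated. Standardize them to obtain a vector $v^\circ$ with identity covariance matrix, and write $d=B^\circ v^\circ$. Let $\mathcal G$ be the group of linear maps that preserve the distribution of $v^\circ$. It is a closed subgroup of the orthogonal group. It contains the matrix $S_i$ that changes the sign of coordinate $i$, for every $i$.

If $B$ is in the identified set, then $BS_iB^{-1}$ preserves the distribution of $d$. Hence
$$(B^\circ)^{-1}BS_iB^{-1}B^\circ\in\mathcal G.$$
The $-1$ eigenspace of this matrix determines the direction of column $i$ of $B$, and the unit diagonal determines its scale. If $\mathcal G$ were finite, the identified set would be finite. So $\mathcal G$ is an infinite compact Lie group, and its Lie algebra contains a skew-symmetric matrix $X$ with $X_{ij}\ne0$ for some $i\ne j$.

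The Lie algebra is invariant under conjugation by $S_i$ and $S_j$. It therefore contains
$$\tfrac14\big(X-S_iXS_i-S_jXS_j+S_jS_iXS_iS_j\big),$$
whose only nonzero entries are in positions $(i,j)$ and $(j,i)$. Thus $\mathcal G$ contains all rotations of the $(i,j)$ plane, and $(v_i^\circ,v_j^\circ)$ is rotation invariant.

By Theorem 4.1, $v_i^\circ$ and $v_j^\circ$ are conditionally normal with equal variances. Cramér's theorem gives the stated condition, with $k=Ev_j^2/Ev_i^2$. ∎
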